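# Single-Shot Training for Task Dispatch with Optimal Loss, Independent of the Number of Processors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the dispatch of tasks to heterogeneous processors with load limits, where a processor earns in proportion to the time it works and only completed tasks pay. The dispatcher observes a training sample that contains each task independently with probability $q\le1/2$. It then fixes one weight per processor and routes all other tasks by these weights, with random tie-breaking. We assume that no task needs more than a $1/k$ fraction of a processor's limit and that an upper bound on the number of tasks is known. We give a polynomial-time training rule that earns a $1-O(1/\sqrt{qk})$ fraction of the expected offline optimum on the non-training tasks, whatever their order. The loss does not depend on the number of processors, the number of tasks, or the profit rates, and no online algorithm improves it by more than a constant factor. We also show that training by linear programming duality has no such guarantee: for fixed $k$ and $q\le1/3$, its competitive ratio tends to zero as processors are added.**

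## I. Introduction

A cloud provider that receives tasks over time can spend an initial period observing them, compute a price for each processor, and dispatch all later tasks by these prices. Sundar and Liang [1] develop this single-shot approach in their TDOT algorithm, following the AdWords algorithm of Devanur and Hayes [2]. Its appeal is that the dispatcher solves one optimization problem and afterwards consults only a fixed list of numbers.

The guarantee in [1] leaves two issues open. First, it pays for partially completed tasks. The variant TDOT-G, which does not, is evaluated only by simulation.

Second, its hypothesis grows with the size of the cloud. For $m$ processors and a loss of order $\eta$, the ratio of the optimum to the largest profit rate must be of order $m\log(m/\eta)/\eta^3$. Suppose that each processor holds $k$ tasks. Then $k$ must grow logarithmically in $m$ if all processors contribute equally, and at least linearly in $m$ if one processor dominates.

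Some dependence on $m$ looks natural, since $m$ coupled parameters are fitted to a sample in which each processor receives only about $qk$ tasks. We show that it can be removed entirely by changing how the parameters are fitted. Our contributions are as follows.

- We propose Task Dispatch through Ascending Weights (TDAW). If every task takes at most a $1/k$ fraction of each load limit, TDAW loses an $O(1/\sqrt{qk})$ fraction of the optimum on the non-training tasks (Theorem 1). The constant is absolute, only completed tasks are paid, and the order after training is arbitrary. The result also covers concave profit functions that are linear over the first $k$ task lengths.
- We show that this loss is optimal up to a constant factor among all online algorithms facing an arbitrary order (Theorem 2). When the training tasks are discarded and counted as lost, the optimal loss is therefore $\Theta(k^{-1/3})$ for every $m\ge 2$ (Corollaries 1 and 2).
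- We show that the training rule has to change. For fixed $k$ and $q\le 1/3$, the dual prices used by TDOT and TDOT-G can earn a vanishing fraction of the optimum on the non-training tasks as $m$ grows (Theorem 3).

The main step is Lemma 2. Seen from any one processor, the $m$-dimensional training problem behaves like the choice of a single threshold. The tasks can be inspected in an adaptive order such that the set finally routed to that processor is a suffix of the order.

## II. Related Work

Single-shot dual training was introduced for AdWords in [2] and extended to packing programs in [3]–[5]. These analyses use uniform convergence over price vectors, and their hypotheses grow with $m$. For example, the one-time algorithm of [4] needs capacities of order $m\log(n/\eta)/\eta^3$ for $n$ requests.

Hsu et al. [6] show that market-clearing prices generalize with supplies $\tilde O(m/\eta^2)$. They also show that the relevant VC dimension is $\Omega(m)$ even for unit demand. Teng and Wang [7] learn static prices from $\tilde O(m/\eta^2)$ samples of each request distribution. Balseiro et al. [8] need only one sample, for a single resource.

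A loss of $O(1/\sqrt k)$ for any $m$ is known for i.i.d. or randomly ordered tasks [9], [10]. Those algorithms revise their rule at every arrival and rely on the order remaining random.

The model of a random sample followed by an adversarial order appears in [11], and a related single-sample model in [12]. The closest recent result is due to Faw, Singla, and Wang [13], who obtain loss $\eta$ with capacities of order $\log(m/\eta)/(q\eta^2)$. They serve each request by replaying a random-order algorithm on part of the sample. Their model, like those of [3]–[7], is more general than ours in its profits and resource requirements. In the model of [1], we remove the logarithmic factor and use a single weight vector. Concave profits in online allocation were studied in [14].

Several of our tools have earlier sources. The monotone adjustment used for training is of the kind found in auction theory [15], and extremal vectors of multipliers appear in pacing equilibria [16]. Revealing sample membership only when an algorithm needs it is the method of [17], [18]. Perturbing profits to break ties is used in [2], and our analysis of it resembles the isolation lemma [19]. To our knowledge, the suffix structure of Lemma 2 and the three theorems are new.

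## III. System Model and Problem Statement

### A. Processors and Task Arrival

There are $m$ processors. Their grouping into cloud servers plays no role. A set $U$ of at most $n$ tasks is fixed in advance and is unknown to the dispatcher. Task $j$ takes time $t_{ij}\ge0$ on processor $i$, and these times are revealed on arrival. The value $t_{ij}=0$ means that the pair earns nothing. We ignore tasks that earn nothing anywhere.

Each task joins the training sample $S$ independently with a known probability $q\in(0,1/2]$. We write $\xi_j$ for the indicator of $j\in S$. The sample is observed first and earns no profit. The tasks of $U\setminus S$ then arrive in an arbitrary order, which may depend on $S$ and on the dispatcher's random choices.

**Remark 1.** Suppose that tasks arrive at independent uniform times in $[0,T]$. Training on the interval $[0,qT]$ then gives exactly this model. Poisson arrivals with i.i.d. processing times are covered by conditioning on the set of tasks, provided that it has at most $n$ elements. The bound $n$ affects only the numerical precision and the running time.

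### B. Profit Maximization

Each arriving task is either discarded or placed whole on one processor. The load of processor $i$ may not exceed $L_i$, and a load $y$ earns $\phi_i(y)$. We assume that $\phi_i$ is concave, nondecreasing, and constant beyond $L_i$. The model of [1] is $\phi_i(y)=p_i\min\{y,L_i\}$.

We choose the unit of time on each processor so that all $t_{ij}\le1$. Our *small-task assumption* is that, for some $k\ge4$,
$$L_i\ge k\quad\text{and}\quad \phi_i(y)=p_iy\ \text{ for }0\le y\le k,\qquad p_i>0. \tag{1}$$
In the model of [1], this says only that no task needs more than $L_i/k$ time on processor $i$. The rates $p_i$ are arbitrary.

For $R\subseteq U$, the benchmark is the fractional offline optimum
$$\mathrm{OPT}(R)=\max\Big\{\sum_i\phi_i\Big(\sum_{j\in R}t_{ij}x_{ij}\Big):\ x\ge0,\ \sum_ix_{ij}\le1\ \ \forall j\Big\}.$$
It bounds the profit of every schedule of $R$, even when partial work is paid.

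TABLE I: Notation

| Notation | Description |
|---|---|
| $v_{ij}=p_it_{ij}$ | profit of task $j$ on processor $i$ at the initial rate |
| $V_i(A)=\sum_{j\in A}t_{ij}$ | total load of a task set $A$ on processor $i$ |
| $Y_i(A)=V_i(A\setminus S)$ | non-training load of $A$ |
| $X_i(A)=\frac{1-q}{q}V_i(A\cap S)$ | estimate of $Y_i(A)$ from the sample |
| $\varepsilon=1/\sqrt{qk}$, $\ \delta=1/k$ | statistical error and numerical precision |

## IV. Task Dispatch through Ascending Weights

### A. Offline Bound through Lagrange Relaxation

For $\alpha\in(0,1]$, let $\phi_i^*(\alpha)=\max_{y\ge0}\{\phi_i(y)-\alpha p_iy\}\ge0$. Since $\phi_i(y)\le\phi_i^*(\alpha)+\alpha p_iy$, any weights $\alpha_1,\dots,\alpha_m\in(0,1]$ satisfy
$$\mathrm{OPT}(R)\le\sum_i\phi_i^*(\alpha_i)+\sum_{j\in R}\max_i\alpha_iv_{ij}. \tag{2}$$
In the notation of [1], the dual price of processor $i$ is $(1-\alpha_i)p_i$. TDOT minimizes the sample version of (2). We use (2) only in the analysis.

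### B. Online Scheduling

We work on a logarithmic grid. Set
$$\Lambda=\ln(n/\delta),\qquad H=\lceil mn^2\Lambda/\delta^2\rceil,\qquad\gamma=\delta/H,\qquad Z=\lfloor2H\Lambda/\delta\rfloor .$$
When task $j$ arrives, draw independent uniform $g_{ij}\in\{1,\dots,H\}$ and define the scores
$$c_{ij}=\lfloor\gamma^{-1}\ln v_{ij}\rfloor+g_{ij},\qquad c_{0j}=\big\lfloor\gamma^{-1}\ln\big(\delta\max_iv_{ij}/n\big)\big\rfloor .$$
Here $c_{ij}=-\infty$ if $v_{ij}=0$, and option $0$ stands for discarding the task. For $i\ge1$ we have
$$v_{ij}\le e^{\gamma c_{ij}}\le e^\delta v_{ij},\qquad c_{ij}-c_{0j}\le H+H\Lambda/\delta+1\le Z. \tag{3}$$

A *level vector* is $z\in\mathbb Z_{\ge0}^m$, with the convention $z_0=0$. It represents the weights $\alpha_i=e^{-\gamma z_i}$. At $z$, task $j$ *chooses* the smallest $i\in\{0,\dots,m\}$ that maximizes $c_{ij}-z_i$. Let $D_i(z)$ be the set of tasks in $U$ that choose $i$. By (3), $D_i(z)$ is empty if $z_i\ge Z$. Directly from the definition,
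$$z'_a-z'_i\ge z_a-z_i\ \text{ for all }a\in\{0,\dots,m\}\quad\Longrightarrow\quad D_i(z)\subseteq D_i(z'). \tag{4}$$

Each processor has a *target* that depends on its level. Let $y_i(0)=0$. For $\theta\ge1$, let $y_i(\theta)$ be the largest maximizer of $\phi_i(y)-e^{-\gamma\theta}p_iy$. The target is nondecreasing in $\theta$, and $y_i(\theta)\ge k$ for $\theta\ge1$. In the model of [1], $y_i(\theta)=L_i$ for every $\theta\ge1$.

Processor $i$ is *content* at $z$ if
$$X_i(D_i(z))\ge y_i(z_i).$$
This condition can be checked from the sample alone.

*1) Training:* Start from $z=(Z,\dots,Z)$. While some processor is not content, lower its level by one, which raises its weight. Call the final vector $z^*$.

*2) Exploitation:* Send each later task to the processor that it chooses at $z^*$, if it fits there. A task that does not fit, or that chooses option $0$, may be discarded or placed on any processor with room. In particular, the greedy rerouting of TDOT-G is allowed.

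### C. Performance Bound Analysis

Throughout, $C,C_1,C_2,\dots$ are absolute constants.

**Lemma 1.** *Training ends at the coordinatewise greatest vector at which all processors are content. Similarly, for each $i$ and $\theta$ there is a greatest vector $G^\theta$ with $i$th coordinate $\theta$ at which all processors other than $i$ are content. It is reached by lowering discontented processors other than $i$, starting from any vector with $i$th coordinate $\theta$ that dominates all such vectors.*

*Proof.* Let $w$ be a vector at which all processors are content. Then $w\le(Z,\dots,Z)$, because a processor at level $Z$ or higher receives no task and has a positive target.

Suppose that $z\ge w$ and $z_a=w_a$. By (4), $D_a(z)\supseteq D_a(w)$, so $a$ is content at $z$. Hence training lowers $z_a$ only when $z_a>w_a$, and $z\ge w$ is preserved. Training terminates because a processor at level $0$ is content. The same argument applies when coordinate $i$ is held fixed. ∎

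**Lemma 2.** *Fix all scores and a processor $i$, and let $A_\theta=D_i(G^\theta)$. There is an ordering $j_1,j_2,\dots$ of $U$, depending on $S$, with the following properties.*

*(a) Each $j_l$ is determined by $\xi_{j_1},\dots,\xi_{j_{l-1}}$.*

*(b) For $0\le\theta<Z$, the set $A_\theta$ is a suffix of the ordering, and the number of tasks before it is a stopping time. Moreover, $A_\theta\subseteq A_0$.*

*(c) For $0\le\theta<Z$, removing tasks of $A_\theta$ from $S$ does not change $G^\theta$.*

*(d) If $\theta=z_i^*$, then $z^*=G^\theta$.*

*Proof.* Let $\mathbf 1$ be the all-ones vector on coordinates $1,\dots,m$. We first show that
$$G^{\theta+1}\le G^\theta+\mathbf 1. \tag{5}$$
Put $w=G^{\theta+1}$ and $w'=(w-\mathbf 1)^+$, so that $w'_i=\theta$. Consider a processor $a\ne i$. If $w'_a=0$, it is content at $w'$. Otherwise $w'_a=w_a-1$, while $w'_b\ge w_b-1$ for every $b\in\{0,\dots,m\}$. Then (4) gives $D_a(w')\supseteq D_a(w)$. The target of $a$ has not increased, so $a$ is again content at $w'$. Thus $w'\le G^\theta$, which proves (5).

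Now consider the following *sweep*, which is used only in the analysis. Start with $z_i=0$ and $z_a=Z$ for $a\ne i$. Repeat the following move until $z_i=Z$:

- If some processor other than $i$ is not content, lower the level of the first such processor by one.
- Otherwise, replace $z$ by $z+\mathbf 1$.

By Lemma 1, (5), and induction on $\theta$, the moves of the second kind occur exactly at $G^0,G^1,\dots,G^{Z-1}$.

By (4), each move can only shrink $D_i(z)$, and this set is empty at the end. Each move is decided by the sampled tasks in the sets $D_a(z)$ with $a\ne i$. It therefore depends only on the indicators $\xi_j$ of tasks that are currently *outside* $D_i(z)$.

Order $U$ as follows. List first the tasks outside the initial set $D_i(z)$, and then the others by the move at which they leave $D_i(z)$. Break ties by a fixed indexing. If we reveal $\xi_j$ as each task is listed, the sweep never needs an unrevealed indicator. This proves (a) and (b). The sweep reaches and recognizes $G^\theta$ without reading any indicator in $A_\theta$, which proves (c).

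For (d), maximality gives $G^\theta\ge z^*$. By (4), $D_i(G^\theta)\supseteq D_i(z^*)$, so processor $i$ is also content at $G^\theta$. Lemma 1 then gives $G^\theta\le z^*$. ∎

We will use one consequence of (a) repeatedly. At any stopping time, the set of unlisted tasks is known, and their indicators are still independent Bernoulli$(q)$ variables.

The next lemma shows that training overshoots each target by at most one task.

**Lemma 3.** *For every $S$, with probability at least $1-\delta$ over the $g_{ij}$,*
$$X_i(D_i(z^*))<y_i(z_i^*+1)+1/q\qquad\text{for all }i. \tag{6}$$

*Proof.* Let $e_i$ be the $i$th unit vector. Call $j$ *marginal* for $i$ at $z$ if $j\in D_i(z)\setminus D_i(z+e_i)$.

At $z^*+e_i$, all processors other than $i$ are content by (4). By Lemma 1, processor $i$ is not. One task contributes at most $1/q$ to $X_i$. So (6) holds unless some processor has two sampled marginal tasks at $z^*$.

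Fix $i$, a level $\theta<Z$, and distinct $j,j'\in S$. Suppose that $z_i^*=\theta$ and that both tasks are marginal for $i$. By Lemma 2(c) and (d), $z^*$ equals the vector $G^\theta$ computed from $S\setminus\{j,j'\}$. That vector does not depend on $g_{ij}$ or $g_{ij'}$.

Condition on all the other perturbations. At most one value of $g_{ij}$ makes $j$ marginal at that vector, and likewise for $j'$. The event therefore has probability at most $H^{-2}$. A union bound gives $mZn^2/(2H^2)\le mn^2\Lambda/(\delta H)\le\delta$. ∎

We now compare the estimated and actual loads. It is important that the error is bounded in terms of the load that the processor really receives. An error of $\varepsilon k$ on every processor would be too large, since most processors may be almost idle.

**Lemma 4.** *There are absolute constants $\varepsilon_0\in(0,1]$ and $C_1$ such that the following holds when $\varepsilon\le\varepsilon_0$. Fix all scores and a processor $i$. Write $X=X_i(D_i(z^*))$ and $Y=Y_i(D_i(z^*))$. There is a random variable $W\ge0$ such that*
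$$X\ge k\ \Longrightarrow\ X\le(1+\varepsilon)Y+W, \tag{7}$$
$$Y\ge k\ \Longrightarrow\ Y\le(1+\varepsilon)(X-1/q)+W, \tag{8}$$
$$\mathbb E[W]\le C_1\varepsilon\,\mathbb E[\min\{Y,k\}]. \tag{9}$$

*Proof.* We drop the subscript $i$ and use the ordering of Lemma 2. Let $W$ be the least nonnegative number for which (7) and (8) hold with $(X(A),Y(A))$ in place of $(X,Y)$, for *every* suffix $A\subseteq A_0$. By Lemma 2(b) and (d), $D_i(z^*)$ is such a suffix. It remains to prove (9).

Condition on everything revealed before the suffix $A_0$, and write $\mathbb E_0$ for the conditional expectation. Put $\mu=(1-q)V(A_0)$. Both $X(A_0)$ and $Y(A_0)$ have conditional mean $\mu$. Their conditional variances are at most $\mu/q$ and $\mu$, respectively.

*Step 1: $\mathbb E_0[W]\le C_2\varepsilon k$.* Define
$$\Delta(A)=X(A)-Y(A)=\sum_{j\in A}t_{ij}(\xi_j-q)/q .$$
Since $q\le1/2$, we have $V(A)\le X(A)+Y(A)=2\min\{X(A),Y(A)\}+|\Delta(A)|$. Hence
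$$W\le\frac2q+\max_A\big(2|\Delta(A)|-\varepsilon V(A)/2\big)^+, \tag{10}$$
where the maximum is over suffixes of $A_0$.

For an integer $s\ge0$, let $B_s$ be the longest suffix of $A_0$ with $V(B_s)\le2^sk$. It begins at a stopping time. Given the past at that time, $\Delta(B_s)$ is a sum of independent centered terms. Their second moments are at most $t_{ij}/q$ and their fourth moments are at most $t_{ij}/q^3$. Since $qk\ge1$,
$$\mathbb E_0[\Delta(B_s)^4]\le3(2^sk/q)^2+2^sk/q^3\le4(2^sk/q)^2 .$$

Let $M_s$ be the maximum of $|\Delta(A)|$ over suffixes $A$ of $B_s$. By Lemma 2(a), the sums over prefixes of $B_s$ form a martingale with final value $\Delta(B_s)$. Each suffix sum is $\Delta(B_s)$ minus a prefix sum. Doob's $L^4$ inequality therefore gives
$$\mathbb E_0[M_s^4]\le4\,(7/3)^4\,(2^sk/q)^2 .$$

The suffixes with $V(A)\le k$ contribute at most $2M_0$ to (10), and $\mathbb E_0[M_0]=O(\sqrt{k/q})=O(\varepsilon k)$. For $s\ge1$, the suffixes with $2^{s-1}k<V(A)\le2^sk$ contribute at most
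$$(2M_s-\varepsilon2^{s-2}k)^+\le\frac{16M_s^4}{(\varepsilon2^{s-2}k)^3}.$$
This has expectation $O\big(2^{-s}/(q^2\varepsilon^3k)\big)=O(2^{-s}\varepsilon k)$. Summing over $s$ and using $1/q=\varepsilon^2k$ completes the step.

*Step 2: if $\mu<k/2$, then $\mathbb E_0[W]\le16\varepsilon^2\mu$.* Both $X(\cdot)$ and $Y(\cdot)$ are monotone under inclusion, and $2/q\le2k$. Hence
$$W\le X(A_0)\,\mathbb I[X(A_0)\ge k]+3Y(A_0)\,\mathbb I[Y(A_0)\ge k].$$
For $x\ge k>2\mu$, we have $x\le4(x-\mu)^2/k$. The variance bounds now give $\mathbb E_0[W]\le16\mu/(qk)$.

*Step 3: comparison with the final load.* Steps 1 and 2 give $\mathbb E_0[W]\le C_3\varepsilon\mu'$, where $\mu'=\min\{\mu,k\}$.

Let $Y'=Y(A_0)\mu'/\mu$, with $Y'=0$ if $\mu=0$. It has conditional mean $\mu'$ and conditional variance at most $\mu'$. Using $\min\{x,k\}\ge x-x^2/(4k)$, we get
$$\mathbb E_0[\min\{Y(A_0),k\}]\ge\mathbb E_0[\min\{Y',k\}]\ge\mu'-\frac{\mu'^2+\mu'}{4k}\ge\frac{\mu'}2 .$$

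If $z_i^*=0$, then $Y=Y(A_0)$. If $z_i^*\ge1$, then $X\ge k$ because $i$ is content, so (7) gives $k\le(1+\varepsilon)Y+W$. In both cases,
$$\min\{Y(A_0),k\}\le2\min\{Y,k\}+W .$$
Combining these bounds,
$$\mathbb E[W]\le2C_3\varepsilon\big(2\,\mathbb E[\min\{Y,k\}]+\mathbb E[W]\big).$$
As $W$ is bounded, (9) follows with $C_1=8C_3$ once $\varepsilon\le1/(4C_3)$. ∎

**Theorem 1.** *Under assumption (1), for every $m$, every set of at most $n$ tasks, every $q\in(0,1/2]$, and every order of the non-training tasks, the profit $\mathrm{ALG}$ that TDAW earns from completed tasks satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac{C}{\sqrt{qk}}\Big)\,\mathbb E[\mathrm{OPT}(U\setminus S)].$$

*Proof.* By taking $C\ge1/\varepsilon_0$, we may assume that $\varepsilon\le\varepsilon_0$. Write $R=U\setminus S$, $\alpha_i=e^{-\gamma z_i^*}$, $\beta_i=e^{-\gamma}\alpha_i$, and $Y_i=Y_i(D_i(z^*))$. Let $W_i$ be the variable of Lemma 4.

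*The profit of TDAW.* Either processor $i$ accepts every task of $R$ that chooses it, or one such task does not fit. In the second case its load exceeds $L_i-1$. By concavity, $\phi_i(L_i-1)\ge(1-\delta)\phi_i(L_i)$. So for every order and every rerouting rule,
$$\mathrm{ALG}\ge(1-\delta)\sum_i\phi_i(Y_i). \tag{11}$$

*The offline optimum.* If $j\in R$ chooses $i\ge1$, then (3) gives $\max_a\alpha_av_{aj}\le e^\delta\alpha_iv_{ij}$. If it chooses $0$, then
$$\max_a\alpha_av_{aj}\le e^{\gamma c_{0j}}\le\delta\max_av_{aj}/n\le\delta\,\mathrm{OPT}(R)/n .$$
Substituting in (2) and using $\gamma\le\delta$,
$$(1-\delta)\,\mathrm{OPT}(R)\le e^{2\delta}\sum_i\big(\phi_i^*(\alpha_i)+\beta_ip_iY_i\big). \tag{12}$$

*One processor.* We claim that when (6) holds,
$$\phi_i^*(\alpha_i)+\beta_ip_iY_i\le(1+\varepsilon)\phi_i(Y_i)+p_iW_i. \tag{13}$$
Drop the subscript, and put $y_-=y_i(z_i^*)$ and $y_+=y_i(z_i^*+1)$. The point $y_-$ maximizes $\phi(y)-\alpha py$, also when $z_i^*=0$. The concave function $\phi(y)-\beta py$ is nondecreasing on $[0,y_+]$. So for every $\hat y\in[y_-,y_+]$,
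$$\phi^*(\alpha)\le\phi(y_-)-\beta py_-\le\phi(\hat y)-\beta p\hat y .$$
The left side of (13) is thus at most $\phi(\hat y)+\beta p(Y-\hat y)$. We take $\hat y$ to be the point of $[y_-,y_+]$ closest to $Y$.

- If $y_-\le Y\le y_+$, this bound equals $\phi(Y)$.
- If $Y<y_-$, then $z_i^*\ge1$ and $X\ge y_-\ge k$. The bound is at most $\phi(X)$. By (7), and since $\phi$ is concave with slope at most $p$, we have $\phi(X)\le(1+\varepsilon)\phi(Y)+pW$.
- If $Y>y_+$, then $Y\ge k$, and (6) and (8) give $Y-y_+\le\varepsilon y_++W$. Since $\beta py_+\le\phi(y_+)$, the bound is at most $(1+\varepsilon)\phi(y_+)+pW\le(1+\varepsilon)\phi(Y)+pW$.

This proves (13).

*Conclusion.* By (1), $p_i\min\{Y_i,k\}\le\phi_i(Y_i)$. So (9) gives $p_i\mathbb E[W_i]\le C_1\varepsilon\,\mathbb E[\phi_i(Y_i)]$. For each $S$, the event (6) has probability at least $1-\delta$. Hence (12) and (13) yield
$$(1-\delta)^2\,\mathbb E[\mathrm{OPT}(R)]\le e^{2\delta}\big(1+(1+C_1)\varepsilon\big)\sum_i\mathbb E[\phi_i(Y_i)].$$
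The theorem follows from (11) and $\delta\le\varepsilon$. ∎

**Corollary 1.** *Assume (1) with $k\ge8$, and take $q=k^{-1/3}$. Then TDAW earns at least $(1-O(k^{-1/3}))\,\mathrm{OPT}(U)$ in expectation, where the benchmark includes the training tasks.*

*Proof.* Restrict an optimal solution for $U$ to $U\setminus S$. A load $y$ becomes a random load $y'\le y$ with mean $(1-q)y$. By concavity, $\phi_i(y')\ge(y'/y)\phi_i(y)$ when $y>0$. Thus $\mathbb E[\mathrm{OPT}(U\setminus S)]\ge(1-q)\mathrm{OPT}(U)$, and Theorem 1 applies. ∎

**Remark 2.** Inequality (5) is where the profit model matters. Because profit depends only on load, a dual price acts as a multiplier on $v_{ij}$. Scaling all multipliers together then leaves every comparison between processors unchanged. This fails when profits are unrelated to processing times, and we make no claim for that case.

### D. Complexity Analysis

Training lowers a level at most $mZ=O(m^2n^2k^3\log^2(nk))$ times. Each step needs $O(m|S|)$ arithmetic operations and one evaluation of a target, so training is polynomial in $m$, $n$, and $k$. We have not optimized this bound or the constant $C$.

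After training, the sample can be deleted. The dispatcher keeps the $m$ levels and the current loads, and finds the choice of each task in $O(m)$ operations.

## V. Limits of Single-Shot Training

Both constructions below use the linear profit model of [1], with all limits equal to $k$ and all processing times at most $1$.

### A. A Matching Lower Bound

The following is a standard two-point argument, adapted to this profit model. Related lower bounds for general resource allocation appear in [13].

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge4$ be an integer, let $q\in(0,1/2]$, and let $n$ be sufficiently large. For every online algorithm, even one paid for partial work, there are a two-processor instance and an order of the non-training tasks such that*
$$\mathbb E[\mathrm{ALG}]\le\big(1-c\min\{1,1/\sqrt{qk}\}\big)\,\mathbb E[\mathrm{OPT}(U\setminus S)].$$

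*Proof.* The two processors have rates $1$ and $2$. There are $4k$ *flexible* tasks with processing times $(1,\tfrac14)$. Each earns $1$ on the first processor or $\tfrac12$ on the second, which has room for all of them. There are also *exclusive* tasks with times $(1,0)$.

Put $d=\frac18\min\{k,\sqrt{k/q}\}$ and choose a uniform sign $\sigma$. Let the number of exclusive tasks be Poisson with mean $(k/2+\sigma d)/(1-q)$. Given $\sigma$, the number $N$ of non-training exclusive tasks is Poisson with mean $k/2+\sigma d$. It is independent of the sample.

The number of sampled exclusive tasks is Poisson with mean $r(k/2+\sigma d)$, where $r=q/(1-q)\le2q$. The Kullback–Leibler divergence between its two possible laws is at most $(2rd)^2/(rk/2)\le1/4$. By Pinsker's inequality, the two laws can be coupled to agree with probability at least $1/2$.

After training, present the $F$ remaining flexible tasks first. By Chebyshev's inequality, $F\ge k$ with probability at least $1/2$. Suppose that this happens, and let $x$ be the amount of flexible work placed on the first processor. The algorithm earns at most $(F-x)/2+\min\{k,x+N\}$. This falls short of the optimum by $\frac12|x-(k-N)^+|$.

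By Jensen's inequality, the expected shortfall given $\sigma$ and $x$ is at least $\frac12|x-b_\sigma|$, where $b_\sigma=\mathbb E[(k-N)^+\mid\sigma]$. By Markov's inequality,
$$b_--b_+=\int_{k/2-d}^{k/2+d}\Pr[\mathrm{Poisson}(\lambda)<k]\,d\lambda\ge d/2 .$$
When the coupled samples agree, the algorithm uses the same $x$ under both signs. Its expected shortfall is therefore at least $d/32$.

The optimum never exceeds $3k$. So for large $n$, the instances with more than $n$ tasks account for at most $d/64$ of the shortfall. Some instance with at most $n$ tasks then has relative loss at least $d/(192k)$. ∎

**Corollary 2.** *For integer $k\ge4$ and sufficiently large $n$, every algorithm that discards its training tasks has worst-case relative loss $\Omega(k^{-1/3})$ against $\mathrm{OPT}(U)$, for every choice of $q$. This also holds under uniform arrival times if each later task is routed by a rule that is fixed after training and ignores time and loads, with no rerouting.*

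*Proof.* On $k$ unit tasks and one processor, the relative loss is at least $q$. If $q\le1/2$, Theorem 2 gives another instance with loss at least $c\min\{1,1/\sqrt{qk}\}$. The larger of the two is $\Omega(k^{-1/3})$.

A fixed rule earns at most $\sum_ip_i\min\{Y_i,L_i\}$, where $Y_i$ is the load it routes to processor $i$. With partial credit it earns exactly this amount in every order, so Theorem 2 applies to it. ∎

### B. Training by Linear Programming

By *LP training* we mean the rule of [1], applied to the sample $S$. It solves the fractional assignment problem on $S$ with limits $qL_i$ and takes any optimal dual prices $u_i$. Each later task is sent to a processor that maximizes $(p_i-u_i)t_{ij}$, subject to the limits $(1-q)L_i$, with or without greedy rerouting.

**Theorem 3.** *Fix $k\ge4$ and $q\in(0,1/3]$. There are instances satisfying (1), with $m\to\infty$, on which the expected profit of LP training from non-training tasks is $o(1)\cdot\mathbb E[\mathrm{OPT}(U\setminus S)]$.*

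*Proof.* Put $\kappa=qk$, $h=\lceil\kappa\rceil$, and $s=\kappa/(h+\frac12)\le1$. There are $M$ *leaf* processors of rate $1$ and one *hub* of rate $M^2$. Each leaf has its own $h+1$ tasks, of length $s$ on that leaf. One of them, the *shared* task, also has length $1$ on the hub. All other processing times are zero.

Call a leaf *full* if all its tasks are sampled. The number $F$ of full leaves is Binomial$(M,q^{h+1})$. Hence $F>2\kappa$ with probability $1-o(1)$. On this event, consider the following solution of the training LP.

- Each leaf that is not full runs all its sampled tasks, with load at most $hs<\kappa$.
- Each full leaf runs its $h$ unshared tasks and half of its shared task, with load exactly $\kappa$.
- The hub runs a fraction $\kappa/F<\frac12$ of the shared task of each full leaf.

Every processor earns as much as it could earn alone, so this solution is optimal.

The shared task of a full leaf is not completely assigned. By complementary slackness, every optimal dual solution therefore has $u_{\rm hub}\ge p_{\rm hub}$. A leaf that is not full has spare capacity, so its price is zero.

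Every non-training shared task belongs to a leaf that is not full. It thus strictly prefers its leaf to all other processors. It also fits there, because $(h+1)s\le2\kappa\le(1-q)k$. The hub earns nothing, and the total profit is at most $2\kappa M$.

On the complementary event, the profit is at most $kM^2+2\kappa M$. The expected profit is therefore $o(M^2)$. In contrast, the optimum earns $(1-o(1))kM^2$ in expectation from the hub alone. ∎

**Remark 3.** The LP fills the hub with fractions of tasks, a pattern that whole tasks do not reproduce after training. TDAW counts only tasks that actually choose the hub. The example needs a number of processors exponential in $qk$. It rules out a guarantee for LP training that is independent of $m$, but not one that is logarithmic in $m$.

## VI. Conclusion

When profit depends on load and tasks are small, one round of training and one weight per processor give the optimal relative loss $\Theta(1/\sqrt{qk})$ on the non-training tasks, for $qk\ge1$. This holds however large and heterogeneous the cloud is, with only completed tasks paid and with an arbitrary order after training. Each processor sees the joint training procedure as a one-dimensional threshold problem. It remains open to determine the leading constant, and to decide which other profit models admit fixed prices with a loss independent of the number of processors.
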